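\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\vare}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newtheorem{Ex}{Example}

\begin{document}

\title{A sharp uniform limit theorem for nearly critical INAR(1) and related
branching processes with slowly changing immigration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a single-type Galton--Watson process with immigration in a varying
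environment. Each individual is childless with probability at most $\delta$,
and the distribution function of the immigration, starting from no immigration,
changes by at most $\delta$ per generation. No moment or convergence assumption
is made. We prove that the population size is always within $C\delta^{2/5}$, in
Kolmogorov distance, of a translated compound Poisson distribution on the real
line, where $C$ is an absolute constant. This order cannot be improved, even for
nearly critical INAR(1) processes with Bernoulli immigration and with all
infinitely divisible approximations allowed. The upper bound comes from an
inequality that holds for every sum of independent real random variables.

\emph{Keywords:} INAR(1) model; branching process in varying environment;
compound Poisson approximation; Kolmogorov's uniform limit theorem;
concentration function

\emph{AMS Subject Classification:} Primary 60J80, Secondary 60E07; 60F05; 60G50
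\end{abstract}

\section{Introduction}

A Galton--Watson process with immigration in a varying environment, started from
the empty population, is given by
\begin{equation}\label{model}
 X_0=0,\qquad X_n=\sum_{j=1}^{X_{n-1}}\xi_{n,j}+\vare_n,\qquad n\in\NN.
\end{equation}
The offspring numbers $\xi_{n,j}$ and the immigrations $\vare_n$ are independent
and take values in $\ZZ_+$, and the distribution of $\xi_{n,j}$ does not depend
on $j$. When $\xi_{n,j}$ is a Bernoulli variable with mean $\varrho_n$, this is
the inhomogeneous INAR(1) process, which is nearly critical if $\varrho_n\to1$.

Gy\"orfi, Isp\'any, Pap and Varga \cite{GIPV} found Poisson and compound Poisson
limits for nearly critical INAR(1) processes. Kevei \cite{K} and Kevei and
Kubatovics \cite{KK1,KK2} admitted more general offspring distributions close to
the point mass at $1$, and Gy\"orfi et al.\ \cite{GIKP} treated several types.
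In these theorems immigration is rare: its mean is at most of the order of the
distance from criticality, and suitably normalized moments are assumed to
converge. We ask how much of the compound Poisson behavior remains without such
assumptions, when the immigration may be frequent or heavy-tailed and $X_n$ need
not converge under any normalization.

Write $\cL(X)$ for the distribution of $X$, and let
$\|\mu\|:=\sup_x|\mu((-\infty,x])|$ for a finite signed measure $\mu$. Put
$\vare_0:=0$. Our only assumption is that, in each generation $k\ge1$,
\begin{equation}\label{slow}
 \PP(\xi_{k,1}=0)\le\delta,\qquad \|\cL(\vare_k)-\cL(\vare_{k-1})\|\le\delta .
\end{equation}
For $k=1$ this says that the immigration is switched on gradually. The main
result is that, with absolute constants $c,C>0$ and for all small $\delta$,
\begin{equation}\label{main}
 c\,\delta^{2/5}\le\sup\,\inf_D\|\cL(X_n)-D\|\le C\,\delta^{2/5}.
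\end{equation}
The supremum is over all $n$ and all processes satisfying \eqref{slow}, and the
infimum is over all infinitely divisible distributions on $\RR$. The upper bound
is achieved by a translated compound Poisson distribution, whose jumps may be
negative or non-integer.

For sums of $n$ independent identically distributed variables, a uniform theorem
of this kind was discovered by Kolmogorov \cite{Kol}. Meshalkin \cite{M} obtained
lower bounds from binomial distributions, and Arak \cite{A} proved that the exact
rate is $n^{-2/3}$; see \cite{AZ,CN} for the history. The variable $X_n$ is also a
sum of independent terms, one for each generation of immigrants, but these terms
have different distributions. For such sums the closest results known to us are
the bounds of Le Cam \cite{LC} and Zaitsev \cite{Z1,Z2} for accompanying
distributions, reviewed by G\"otze and Zaitsev \cite{GZ}. Together with
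Lemma~\ref{domination} below they lead to the rate $\delta^{1/4}$. To reach
$\delta^{2/5}$ we modify the L\'evy measure of the accompanying distribution on
all scales at once. This gives Theorem~\ref{general}, an inequality for arbitrary
independent summands. It does not contain Arak's rate in the identically
distributed case, but it gives the exact rate for slowly changing distributions.
Its proof uses Arak's inverse theorem for concentration functions and Zaitsev's
theorem on rare summands.

Section 2 contains two lemmas on the process \eqref{model}. Section 3 proves the
lower bound in \eqref{main}, for Bernoulli immigrations. Section 4 deduces the
upper bound from the inequality for independent summands, which is proved in
Section 5. The quoted results and three auxiliary lemmas are in the Appendix.

\section{Preliminaries}

The letters $c,C$ denote positive absolute constants that may change from line to
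line. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ if also
$g\lesssim f$. The point mass at $a$ is $I_a$. For a finite measure $\nu$ on
$\RR$, the distribution $\CP(\nu)$ has characteristic function
$\exp\int(\ee^{\ii tx}-1)\,\nu(\dd x)$, and $I_a*\CP(\nu)$ is called a
\emph{translated compound Poisson distribution}. The concentration function of $F$
is $Q(F,s):=\sup_xF([x,x+s])$. We shall often use
\begin{equation}\label{average}
 s\int_0^{1/s}(1-\cos tx)\,\dd t\asymp\min(1,x^2/s^2).
\end{equation}

Let $Y_1,\dots,Y_n$ be independent real random variables, with independent copies
$Y_k'$. Put
\[
 q_k(s):=\EE\min\big(1,(Y_k-Y_k')^2/s^2\big),\qquad
 q_k(0):=\PP(Y_k\ne Y_k'),\qquad \Lambda(s):=\sum_{k=1}^nq_k(s).
\]
The function $\Lambda$ is continuous and non-increasing on $[0,\infty)$ and tends
to $0$, while $s^2\Lambda(s)$ is non-decreasing. With $0/0:=0$, define
\begin{equation}\label{kappa}
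 \kappa:=\sup_{k,s}\frac{q_k(s)}{\sqrt{\Lambda(s)}},\qquad
 p(y):=\sup\{q_k(s):k\le n,\ \Lambda(s)\le y\}.
\end{equation}
Then $\kappa\le1$ and $p(y)\le\kappa\sqrt y$. A small $\kappa$ means that, on
every scale, a single summand has little influence on the sum.

For the process \eqref{model} we have $X_n=Y_1+\dots+Y_n$, where $Y_k=Y_{n,k}$
counts the descendants in generation $n$ of the immigrants of generation $k$.
These variables are independent. The next two lemmas estimate their $\kappa$.

\begin{Lem}\label{randomsum}
Fix $s>0$. Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent identically
distributed non-negative variables with characteristic function $f$, and put
\[
 A_\zeta(x):=s\int_0^{1/s}\big(1-|f(t)|^{2x}\big)\dd t,\qquad
 B_\zeta(x):=\EE\min\Big(1,\frac{(\zeta_1+\dots+\zeta_x)^2}{s^2}\Big),
 \qquad x\in\ZZ_+ .
\]
Let $\vare$ and $N$ be $\ZZ_+$-valued and independent of the $\zeta_i$.
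\begin{enumerate}
\item[\textup{(i)}] If $Y=\zeta_1+\dots+\zeta_\vare$, then
\[
 \EE\min\big(1,(Y-Y')^2/s^2\big)\asymp
 \EE A_\zeta(\min(\vare,\vare'))+\EE B_\zeta(|\vare-\vare'|).
\]
\item[\textup{(ii)}] If $\tilde\zeta=\zeta_1+\dots+\zeta_N$ and $\PP(N=0)\le1/2$,
then $A_{\tilde\zeta}\ge A_\zeta/2$ and $B_{\tilde\zeta}\ge B_\zeta/4$.
\end{enumerate}
\end{Lem}

\begin{proof}
Given $\vare=x\ge\vare'=x'$, we have $Y-Y'=W+T$. Here $W$ is symmetric with
characteristic function $|f|^{2x'}$, and $T$ is an independent sum of $x-x'$
copies of $\zeta$. The symmetry of $W$ and the identity
$\max(|T+W|,|T-W|)=|T|+|W|$ give
\[
 \EE\min(1,(W+T)^2/s^2)\asymp\EE\min(1,W^2/s^2)+\EE\min(1,T^2/s^2).
\]
Now (i) follows from \eqref{average}.

The characteristic function of $\tilde\zeta$ has modulus at most $(1+|f|)/2$, so
the first bound in (ii) follows from the convexity of $y\mapsto y^{2x}$. For the
second, assign each of $\zeta_1,\dots,\zeta_x$ to one of two sums $T_1,T_2$ by a
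fair coin. Each of these sums is stochastically smaller than a sum of $x$ copies
of $\tilde\zeta$, and
$\min(1,(T_1+T_2)^2/s^2)\le2\min(1,T_1^2/s^2)+2\min(1,T_2^2/s^2)$.
\end{proof}

\begin{Lem}\label{domination}
Let $1\le k\le n$ and $0<\delta\le1$. Suppose that \eqref{slow} holds in every
generation with positive index in $(k-1/\delta,k]$. Then the summands of $X_n$
satisfy $q_k(s)^2\lesssim\delta\Lambda(s)$ for all $s\ge0$.
\end{Lem}

\begin{proof}
By continuity we may take $s>0$. Extend the process to times $j\le0$ with
$\vare_j=0$ and $\xi_{j,i}=1$, so that $q_j=0$ there. Let
$0\le k-j\le1/(2\delta)$. An individual of generation $j$ has a descendant in
generation $k$ with probability at least $(1-\delta)^{k-j}\ge1/2$. Hence
Lemma~\ref{randomsum}(ii) applies when $\zeta$ and $\tilde\zeta$ count the
descendants at time $n$ of an individual of generation $k$ and $j$, respectively.

The functions $A_\zeta,B_\zeta$ are non-decreasing with values in $[0,1]$.
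Replacing $\vare_k$ by $\vare_j$ changes the distribution functions of
$\min(\vare,\vare')$ and $|\vare-\vare'|$ by at most $4(k-j)\delta$. Thus
Lemma~\ref{randomsum}(i) yields
\[
 q_j(s)\ge c\,q_k(s)-C(k-j)\delta .
\]
Summing over $0\le k-j\le c'q_k(s)/\delta$, with a small absolute constant $c'$,
we get $\Lambda(s)\gtrsim q_k(s)^2/\delta$.
\end{proof}

\section{Lower bound: the case of Bernoulli immigrations}

\begin{Thm}\label{lower}
There are absolute constants $c,\delta_0>0$ with the following property. Let
$0<\delta\le\delta_0$ and $n=\lfloor\delta^{-3/5}\rfloor$. Consider an INAR(1)
process such that, for $k\le n$,
\begin{enumerate}
\item[\textup{(i)}] $1-\delta\le\varrho_k\le1$,
\item[\textup{(ii)}] $\vare_k$ is a Bernoulli variable with mean $k\delta$.
\end{enumerate}
Then $\|\cL(X_n)-D\|\ge c\,\delta^{2/5}$ for every infinitely divisible
distribution $D$ on $\RR$.
\end{Thm}

The obstruction is the one that Meshalkin \cite{M} found for binomial
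distributions. The variance of $X_n$ is slightly smaller than its mean. A compound
Poisson distribution on $\ZZ$ can reproduce this only after a translation, and
the translation spoils the fourth cumulant.

\begin{proof}
The variable $X_n$ is a sum of independent Bernoulli variables with means
$p_k=k\delta\varrho_{k+1}\cdots\varrho_n\asymp k\delta$. With
$\sigma^2:=\sum p_k\asymp\delta^{-1/5}$ we have
\begin{equation}\label{pk}
 \max_kp_k\lesssim\sigma^{-4},\qquad \sum_kp_k^2\asymp\sigma^{-2}.
\end{equation}
Put $F:=\cL(X_n)$ and $\Delta:=\|F-D\|$. We must show $\Delta\gtrsim\sigma^{-4}$,
so we may assume $\Delta\le\sigma^{-4}$.

By Bernstein's inequality, $F$ gives mass $1-O(\sigma^{-4})$ to a set of
$O(\sigma^{3/2})$ integers. The atoms of $F$ and $D$ differ by at most $2\Delta$,
so their total variation distance is $O(\sigma^{-5/2})$. In particular $D$ has an
atom, and therefore $D=I_a*\CP(\nu)$ with $\nu$ finite \cite[Theorem 27.4]{S}.
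Moreover $|\widehat D-\widehat F|\lesssim\sigma^{-5/2}$ everywhere. At the points
$2\pi l$, $l\in\NN$, this gives
$\int(1-\cos2\pi lx)\,\nu(\dd x)\lesssim\sigma^{-5/2}$. Averaging over $l$, we get
\begin{equation}\label{offlattice}
 \nu(\RR\setminus\ZZ)\lesssim\sigma^{-5/2}.
\end{equation}
Both $D(\ZZ)$ and $D(a+\ZZ)$ exceed $1/2$, so $a\in\ZZ$.

Fix a Schwartz function $g\ge0$ with $g(0)=1$ and with Fourier transform
supported in $[-1,1]$. Let $P$ be one of the polynomials $x(x-1)$ and
$(x+1)x(x-1)(x-2)$, let $m$ be its degree, and put
\[
 H(x):=\sigma^{-m}P(x)g(x/\sigma)=\int_{-1}^1\ee^{\ii ux/\sigma}\gamma(u)\,\dd u .
\]
The function $\gamma$ is smooth and supported in $[-1,1]$, and each of its
derivatives is bounded uniformly in $\sigma\ge1$. We have $H(0)=H(1)=0$,
$H\ge0$ on $\ZZ$, and $H\ge-C\sigma^{-m}$ on $\RR$.

For $|t|\le1/\sigma$ we have $|\widehat F(t)|\ge c$. Hence the continuous
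logarithms satisfy
$\log\widehat D-\log\widehat F=(\widehat D-\widehat F)/\widehat F+O(\sigma^{-5})$
there. If $f_0$ is the characteristic function of $(X_n-\sigma^2)/\sigma$, then
\[
 \int\frac{\widehat D-\widehat F}{\widehat F}\Big(\frac u\sigma\Big)\gamma(u)\,\dd u
 =\int G\Big(\frac{x-\sigma^2}\sigma\Big)(D-F)(\dd x),\qquad
 G(y):=\int\ee^{\ii uy}\frac{\gamma(u)}{f_0(u)}\,\dd u .
\]
The first two derivatives of $f_0$ are bounded by $1$, so
$|G'(y)|\lesssim(1+y^2)^{-1}$. Integration by parts shows that the displayed
integral against $D-F$ is $O(\Delta)$. Finally,
\[
 \log\widehat F(t)=\sum_{j\ge1}c_j(\ee^{\ii jt}-1),\qquad
 c_j:=\frac{(-1)^{j-1}}j\sum_k\Big(\frac{p_k}{1-p_k}\Big)^j .
\]
Integrating both logarithms against $\gamma$ and using \eqref{offlattice}, we get
\begin{equation}\label{test}
 aH'(0)-\sum_{j\ge2}c_jH(j)\le C\big(\Delta+\sigma^{-5}+\sigma^{-m-5/2}\big).
\end{equation}

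If $a\le0$, take $m=2$. Then $aH'(0)\ge0$, and by \eqref{pk},
\[
 -\sum_{j\ge2}c_jH(j)=(1+o(1))\,\sigma^{-2}\sum_kp_k^2\gtrsim\sigma^{-4}.
\]
If $a\ge1$, take $m=4$. Then $aH'(0)\ge2\sigma^{-4}$, while $H(2)=0$ and the sum
in \eqref{test} is $O(\sigma^{-4}\sum p_k^3)=o(\sigma^{-4})$. In both cases
$\Delta\gtrsim\sigma^{-4}\asymp\delta^{2/5}$.
\end{proof}

\section{Upper bound: the case of general immigrations}

\begin{Thm}\label{upper}
Let $(X_n)$ be given by \eqref{model}, and assume \eqref{slow} for
$k=1,\dots,n$, where $0<\delta\le1$. Then there is a translated compound Poisson
distribution $D$ on $\RR$ such that
\[
 \|\cL(X_n)-D\|\le C\,\delta^{2/5}.
\]
\end{Thm}

\begin{proof}
Lemma~\ref{domination} gives $\kappa^2\lesssim\delta$. Apply \eqref{fourfifths} of
Theorem~\ref{general}.
\end{proof}

Theorems \ref{lower} and \ref{upper} prove \eqref{main}. Neither condition in
\eqref{slow} can be omitted, since under either one alone $X_n$ can be a Bernoulli
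variable with mean $1/2$. For a process that forgets its first generations, the
conditions are needed only asymptotically.

\begin{Thm}\label{asymptotic}
Let $(X_n)$ be given by \eqref{model}. Assume that
\begin{enumerate}
\item[\textup{(i)}] $\PP(\xi_{n,1}=0)\to0$, and the family of each immigrant dies
out almost surely,
\item[\textup{(ii)}] $\|\cL(\vare_n)-\cL(\vare_{n-1})\|\to0$.
\end{enumerate}
Then $\|\cL(X_n)-D_n\|\to0$ for some translated compound Poisson distributions
$D_n$.
\end{Thm}

\begin{proof}
Fix $\delta\in(0,1]$. Lemma~\ref{domination} applies to all $k$ beyond some $k_0$
that does not depend on $n$. For $k\le k_0$ and large $n$ we have
$q_k(s)\le2\PP(Y_{n,k}\ne0)\le\delta$, and so $q_k(s)^2\le\delta\Lambda(s)$. Thus
$\kappa\to0$, and \eqref{fourfifths} applies.
\end{proof}

\begin{Rem}
For an INAR(1) process, (i) follows from $\varrho_n\to1$ and
$\sum(1-\varrho_n)=\infty$, the standing assumptions of \cite{GIPV}. The moment
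conditions of that paper imply $\PP(\vare_n\ne0)\to0$, which is a special case of
(ii).
\end{Rem}

\section{Compound Poisson approximation for independent summands}

\begin{Thm}\label{general}
Let $Y_1,\dots,Y_n$ be independent real random variables, not all constant, with
sum $S$. Let $\kappa$ and $p$ be as in \eqref{kappa}. For every $y>0$ there is a
translated compound Poisson distribution $D$ such that
\begin{equation}\label{refined}
 \|\cL(S)-D\|\le C\big(p(y)+y^{-2}+\kappa\log^C(\ee/\kappa)\big).
\end{equation}
In particular, the choice $y=\kappa^{-2/5}$ gives
\begin{equation}\label{fourfifths}
 \|\cL(S)-D\|\le C\kappa^{4/5}.
\end{equation}
\end{Thm}

In this notation the bounds for accompanying distributions mentioned in the
Introduction have order $p(y)+y^{-1/2}$. If all the summands are constant,
\eqref{fourfifths} holds trivially.

The proof first confines the summands to a set with arithmetic structure and
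splits off their largest values. The accompanying distribution of the rest has
too much variance. We remove the excess on each scale by exchanging some jumps for
a translation. For binomial distributions such corrections go back to Meshalkin
\cite{M} and Presman \cite{Pr}. In general the jump to be removed need not be an
atom of the L\'evy measure, and Lemma~\ref{synthesis} provides a substitute.

\begin{proof}
Let $L$ be a large absolute constant, to be chosen last, and put
\[
 \eta:=p(y)+y^{-2}+\kappa\log^{2L}(\ee/\kappa),\qquad \ell:=\log(1/\eta),\qquad
 \vartheta:=\ell^{-L},\qquad \lambda:=\eta^{-1/2}.
\]
We need an error $O(\eta)$, so we may assume that $\eta$ is below any threshold
depending on $L$. The constants below do not depend on $L$. We have
\begin{equation}\label{params}
 \kappa\le\eta\vartheta^2,\qquad p(\lambda)\le\eta .
\end{equation}
Translate each $Y_k$ to have median $0$. The symmetrization inequality gives
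\begin{equation}\label{symm}
 \EE\min(1,Y_k^2/s^2)\le2q_k(s)\quad(s>0),\qquad
 \PP(|Y_k|>s)\le2q_k(s)\quad(s\ge0).
\end{equation}

\medskip
\emph{Step 1: reduction to a structured set.}
Let $h:=\min\{s\ge0:Q(\cL(S),s)\ge\eta\}$. If $h>0$, then $Q(\cL(S),h)\le2\eta$.
If $h=0$, we read $1/h$ as $\infty$. By Lemma~\ref{known}(a),
$\Lambda(h)\lesssim\eta^{-2}$, and so $\PP(|Y_k|>h)\lesssim\vartheta^2$.

Lemma~\ref{known}(c) supplies $u_1,\dots,u_r$, $r\lesssim\ell$, and points $x_k$
such that $\sum_k\PP(Y_k-x_k\notin\Gamma(1))\lesssim\ell^3$, where
\begin{equation}\label{Gamma}
 \Gamma(M):=\Big\{\sum_{i=1}^rc_iu_i+z:\ c_i\in\ZZ,\ |c_i|\le M,\ |z|\le Mh\Big\}.
\end{equation}
If the $k$th term of this sum is less than $1/2$, then $x_k+\Gamma(1)$ meets
$[-h,h]$ and is therefore contained in $\Gamma(3)$. Consequently
\[
 \sum_ke_k\lesssim\ell^3,\qquad e_k:=\PP(Y_k\notin\Gamma(3)).
\]
Put $Y_k^0:=Y_k\mathbf 1\{Y_k\in\Gamma(3)\}$, $F_k:=\cL(Y_k)$,
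$F_k^0:=\cL(Y_k^0)$ and $E_k:=F_k-F_k^0$. The convolution exponential $\exp E_k$
is a compound Poisson distribution, and
\[
 F_k^0*\exp E_k-F_k=E_k*(F_k^0-I_0)+E_k*E_k*T_k ,
\]
where $E_k$ has total variation $2e_k$ and $T_k$ has total variation $O(1)$.

Replace the factors $F_k$ of $\cL(S)$ by $F_k^0*\exp E_k$, one at a time. Let $H_k$
be the convolution of the other factors at the $k$th replacement. Passing from
$Y_j$ to $Y_j^0$ lowers $q_j$ by at most $2e_j$, so Lemma~\ref{known}(a) gives
$Q(H_k,s)\lesssim\ell^2\min(1,\Lambda(s)^{-1/2})$. Since
$\|(I_x-I_0)*H_k\|\le Q(H_k,|x|)$, the $k$th replacement costs at most
\[
 Ce_k\ell^2\,\EE\big[\min(1,\Lambda(|Y_k|)^{-1/2});\,Y_k\ne0\big]
 \le Ce_k\ell^2\int_0^1\min(1,2\kappa/u)\,\dd u .
\]
Here we used $\PP(Y_k\ne0,\ \Lambda(|Y_k|)\le u^{-2})\le2\kappa/u$, which follows
from \eqref{symm}. With $W:=\exp\sum_kE_k$ we obtain
\begin{equation}\label{step1}
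 \Big\|\cL(S)-\cL\Big(\sum_kY_k^0\Big)*W\Big\|
 \lesssim\ell^6\eta\vartheta^2\le\eta .
\end{equation}

\medskip
\emph{Step 2: scales and the uncorrected L\'evy measure.}
For an absolute constant $A\ge2$, fixed below, put
\[
 \tau:=\min\{s\ge\eta^2h:\Lambda(s)\le(\eta\vartheta)^{-2}\},\qquad
 \lambda_j:=A^{j-2}\lambda,\qquad s_j:=\min\{s\ge\tau:\Lambda(s)\le\lambda_j\},
\]
where $j\ge0$. Then $\tau\le h$, $q_k(\tau)\le\vartheta$ and
$\Lambda(\tau)\le\eta^{-5/2}$. Also $s_j=\tau$ for $j\ge C\ell$, and
$\Lambda(s_j)=\lambda_j$ whenever $s_j>\tau$. If $s_0=0$, then
$\PP(Y_k\ne0)\le2\eta$ for all $k$, and Lemma~\ref{known}(b) proves the theorem.
So assume $s_0>0$.

Call $Y_k^0$ \emph{small} if $|Y_k^0|\le\tau$, \emph{large} if $|Y_k^0|>s_2$, and
\emph{of level $j$} if $s_j<|Y_k^0|\le s_{j-1}$. Levels range over those $j\ge3$
with $s_{j-1}>\tau$, so there are $O(\ell)$ of them. The probability $\pi_k$ that
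$Y_k^0$ is large is at most $2\eta$, by \eqref{params}. Put
\[
 Z_k:=Y_k^0-\EE(Y_k^0\mid Y_k^0\text{ is small}).
\]
By \eqref{symm} the subtracted constant is $O(\tau\sqrt\vartheta)$, hence at most
$\tau/2$ in modulus. In particular $Z_k\in\Gamma(4)$.

Let $U_k,V_k$ be independent, with the conditional distributions of $Z_k$ given
that $Y_k^0$ is not large and is large, respectively. (If $\pi_k=0$, put $V_k=0$.)
Define
\[
 w_k:=\frac{\EE[Z_k^2;\,Y_k^0\text{ is small}]}{1-\pi_k},\qquad
 G_{k,j}(\dd x):=\frac{\PP(Z_k\in\dd x,\ Y_k^0\text{ is of level }j)}{1-\pi_k}.
\]
The measure $G_{k,j}$ is carried by $[-2s_{j-1},2s_{j-1}]$, and
\begin{equation}\label{masses}
 G_{k,j}(\RR)\lesssim\kappa\lambda_j^{1/2}\lesssim\vartheta,\qquad
 \sum_kG_{k,j}(\RR)\lesssim\lambda_j .
\end{equation}
Let $\nu:=\nu_1+\nu_2$ and $\Psi(t):=\int(1-\cos tx)\,\nu(\dd x)$, where
\[
 \nu_1:=\frac{\sum_kw_k}{2\tau^2}(I_\tau+I_{-\tau})+\sum_{k,j}G_{k,j},\qquad
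 \nu_2:=\sum_k\pi_k\,\cL(V_k-U_k).
\]
The first term of $\nu_1$ is omitted if $\tau=0$. The measure $\nu$ is carried by
$\Gamma(8)$, and $\nu(\RR)\lesssim\Lambda(\tau)\le\eta^{-5/2}$.

Let $\varphi_k$ be the characteristic function of $U_k$, and
$\psi_k:=1-\Re\varphi_k$. We have $1-\cos x\asymp x^2$ for $|x|\le2$, and
$1-\cos(x\pm x')\le2(1-\cos x)+2(1-\cos x')$. Hence, for $|t|\tau\le1$,
\begin{equation}\label{Psi}
 \int(1-\cos tx)\,\nu_1(\dd x)\asymp\sum_k\psi_k(t),\qquad
 \Psi(t)\asymp\sum_k\EE(1-\cos tZ_k).
\end{equation}
For positive $s\ge\tau$ we have
$(q_k(s)-2e_k)/4\le\EE\min(1,Z_k^2/s^2)\lesssim q_k(s)$. Together with
\eqref{average} and \eqref{Psi}, this gives
\begin{equation}\label{nuLambda}
 c\Lambda(s)-C\ell^3\le\int\min(1,x^2/s^2)\,\nu(\dd x)\le C\Lambda(s),
\end{equation}
with constants that do not depend on $A$. We can therefore fix $A$ so large that
the following holds. If $s>0$, $\tau\le s\le s'$, $\Lambda(s)\ge\lambda_0$ and
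$\Lambda(s')\le\Lambda(s)/A$, then
\begin{equation}\label{twoscale}
 \int_{|x|\le s'}\min(x^2,s^2)\,\nu(\dd x)\gtrsim s^2\Lambda(s),
 \quad\text{and so}\quad
 \Psi(t)\gtrsim t^2s^2\Lambda(s)\ \text{ for }|t|s'\le1.
\end{equation}

We distinguish low frequencies $0<t\le1/s_0$ and high frequencies $t>1/s_0$. Put
$\sigma^2:=\sum_k\EE U_k^2+\lambda s_1^2\,\mathbf 1\{s_2>\tau\}$. From
$|U_k|\le2s_0$, \eqref{Psi}, and \eqref{twoscale} with $(s,s')=(s_1,s_0)$, we get
\begin{equation}\label{low}
 \sum_k\psi_k(t)\le t^2\sigma^2\lesssim\Psi(t),\qquad 0<t\le1/s_0 .
\end{equation}
If $1/s_0<t\le1/h$, then $\Lambda(1/t)\ge\lambda_0$. In this range
Lemma~\ref{known}(a) and \eqref{nuLambda} give, for each fixed $c>0$,
\begin{equation}\label{high}
 \int_t^{2t}\ee^{-c\Psi(u)}\frac{\dd u}u
 \lesssim\Lambda(1/t)^{-1/2}\lesssim\eta^{1/4}.
\end{equation}

\medskip
\emph{Step 3: the correction.}
Put
\[
 m_{k,j}:=\int x\,G_{k,j}(\dd x),\qquad
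 v_j:=\sum_k\Big[\Big(\sum_{l\ge j}m_{k,l}\Big)^2-\Big(\sum_{l>j}m_{k,l}\Big)^2\Big].
\]
The number $v_j$ is the variance to be removed at level $j$; it may have either
sign. The quantity $\lambda_ls_{l-1}^2=As_{l-1}^2\Lambda(s_{l-1})$ is
non-increasing in $l$, so \eqref{masses} yields
\begin{equation}\label{vj}
 |v_j|\le2\Big(\sum_k|m_{k,j}|\Big)\max_k\sum_{l\ge j}|m_{k,l}|
 \lesssim\ell\kappa\lambda_j^{1/2}\cdot\lambda_js_{j-1}^2 .
\end{equation}

Apply \eqref{twoscale} with $(s,s')=(s_{j-1},s_{j-2})$. The points with
$|x|\le\eta^2s_{j-1}$ contribute only $O(\eta^{3/2}s_{j-1}^2)$ to the integral.
The other points of $\Gamma(8)$ lie in $O(\ell^3)$ dyadic shells, by
Lemma~\ref{shells}. So for some $a>0$ the set
\[
 \Omega_j:=\{x\in\Gamma(8):a<|x|\le2a,\ |x|\le s_{j-2}\}
\]
has mass $n_j:=\nu(\Omega_j)$ with
$n_j\min(a^2,s_{j-1}^2)\gtrsim\ell^{-3}\lambda_js_{j-1}^2$.
Lemma~\ref{synthesis}, applied to $n_j^{-1}\nu|_{\Omega_j}$, gives a point
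$b_j\in\Omega_j$ and a signed measure $\beta_j$. Put
\[
 \alpha_j:=\frac{v_j}{2b_j^2},\qquad M_j:=\lceil3|\alpha_j|\rceil,\qquad
 \tilde\nu_j:=\Big(\frac{M_j}3-\alpha_j\Big)I_{-b_j}+\frac{M_j}6I_{2b_j}
 -(M_j+\alpha_j)\beta_j .
\]
By the choice of $\Omega_j$ and \eqref{vj},
\begin{equation}\label{alpha}
 \ell^{-3}\lambda_j\lesssim n_j\lesssim\eta^{-5/2},\qquad
 |\alpha_j|\lesssim\ell^4\kappa\lambda_j^{1/2}n_j\lesssim\ell^4\vartheta n_j .
\end{equation}
The first two terms of $\tilde\nu_j$ are non-negative, and
$|\beta_j|\lesssim\ell^C\nu/n_j$. Hence
$\sum_j\tilde\nu_j\ge-C\ell^C(\eta^{1/2}+\vartheta)\nu\ge-\nu/2$ if $L$ is large.
It follows that
\[
 P_3:=I_{\sum_jM_jb_j}*\CP\Big(\nu+\sum_j\tilde\nu_j\Big)
\]
is a translated compound Poisson distribution with
$|\widehat P_3|\le\ee^{-\Psi/2}$.

Level $j$ adds
$c_j(t):=\ii tM_jb_j+\int(\ee^{\ii tx}-1)\,\tilde\nu_j(\dd x)$ to the exponent of
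the characteristic function. Let $\theta_j\in(-\pi,\pi]$ be congruent to $tb_j$
modulo $2\pi$. Taylor's formula gives
\[
 \ii\theta-(\ee^{\ii\theta}-1)+\tfrac13(\ee^{-\ii\theta}-1)
 +\tfrac16(\ee^{2\ii\theta}-1)=O(\theta^4).
\]
Since $M_j$ is an integer and $\beta_j(\RR)=1$, we have, modulo $2\pi\ii$,
\begin{equation}\label{cj}
 c_j(t)=\alpha_j\theta_j^2+O(d_j),\qquad
 d_j:=(1+|\alpha_j|)\big(\theta_j^4+|\widehat\beta_j(t)-\ee^{\ii tb_j}|\big).
\end{equation}

\medskip
\emph{Step 4: splitting off the large values.}
Let $\chi_k$ be the characteristic function of $V_k$. Define distributions
$P_0,P_1,P_2$ by
\[
 P_0:=\cL\Big(\sum_kZ_k\Big),\qquad
 \widehat P_1:=\prod_k\varphi_k\,(1-\pi_k+\pi_k\chi_k\overline{\varphi_k}),\qquad
 P_2:=\cL\Big(\sum_kU_k\Big)*\CP(\nu_2).
\]
Lemma~\ref{known}(b) gives $\|P_1-P_2\|\lesssim\eta$.

Let $K_h$ be the distribution with characteristic function $(1-h|t|)_+$; thus
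$K_0=I_0$. Each $P_i*K_h$, $0\le i\le3$, gives mass $1-O(\eta)$ to
$\Gamma(\eta^{-5})$. Indeed, $P_i$ is the distribution of a sum of three parts: a
constant in $\Gamma(C\eta^{-5/2})$, a centered variable with variance
$O(h^2\eta^{-5/2})$, and a random number of points of $\Gamma(16)$, this number
having mean $O(\eta^{-5/2})$. The claim follows from Markov's inequality and
$K_h(\{|x|>\eta^{-4}h\})\lesssim\eta^4$. We may therefore apply
Lemma~\ref{smoothing}, with $t_0=1/s_0$, to $(P_0-P_1)*K_h$ and to
$(P_2-P_3)*K_h$. Only frequencies $0<t\le1/h$ matter, and we assume this from now
on. In particular $t\tau\le1$.

Write $\varphi_k-1=a_k+g_k$, where
$g_k:=\sum_j\int(\ee^{\ii tx}-1)\,G_{k,j}(\dd x)$ and $a_k$ is the contribution
of the small values. These are centered, so
\begin{equation}\label{ag}
 a_k=-\tfrac12t^2w_k+O(t\tau\psi_k),\qquad
 |a_k|\lesssim\min(\psi_k,\vartheta t^2\tau^2),\qquad
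 |g_k|^2\lesssim\vartheta\psi_k .
\end{equation}
The last bound is the Cauchy--Schwarz inequality. It follows that
$|\varphi_k|^2=1-2\psi_k+|\varphi_k-1|^2\le1-\psi_k$, and hence
$|\widehat P_2|\le\ee^{-c\Psi}$. The same argument gives
$|\EE\ee^{\ii tZ_k}|^2\le1-\EE(1-\cos tZ_k)$.

The $k$th factors of $\widehat P_0$ and $\widehat P_1$ differ in modulus by at most
$|\pi_k\chi_k(1-|\varphi_k|^2)|\le4\eta\psi_k$, which is also a bound for their
difference. So both factors are at most $\exp(-c\,\EE(1-\cos tZ_k))$ in modulus,
and
\[
 |\widehat P_0-\widehat P_1|\lesssim\eta\,\ee^{-c\Psi}\sum_k\psi_k .
\]
Now \eqref{low}, \eqref{high} and Lemma~\ref{smoothing} show that
$\|(P_0-P_1)*K_h\|\lesssim\eta+\ell^4\eta^{5/4}\lesssim\eta$.

\medskip
\emph{Step 5: comparison of $P_2$ and $P_3$.}
In this step $f\preceq g$ means $f\lesssim\ell^C(1+\Psi(t))^Cg$. First,
\begin{equation}\label{ttau}
 t\tau\preceq\eta\vartheta .
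\end{equation}
This is clear if $\tau=\eta^2h$. Otherwise $\Lambda(\tau)=(\eta\vartheta)^{-2}$,
and \eqref{twoscale} applies with $(s,s')=(\tau,h)$.

Let $J\ge0$ be the smallest index with $ts_J\le1$. Thus $J=0$ exactly at low
frequencies, and $\lambda_J\lesssim\Lambda(1/t)$ at high frequencies. Call a level
$j$ \emph{inner} if $j\ge J+3$, and \emph{outer} otherwise. There are no outer
levels if $J=0$. Let $g_k'$ and $g_k''$ be the inner and the outer part of $g_k$,
and let $m_k'$ be the sum of $m_{k,j}$ over the inner levels.

For an inner level, \eqref{twoscale} with $(s,s')=(s_{j-2},s_{j-3})$ gives
$t^2s_{j-2}^2\lambda_j\lesssim\Psi(t)$. By \eqref{masses}, therefore,
\[
 |g_k'|+t|m_k'|\preceq\kappa,\qquad g_k'=\ii tm_k'+O(\psi_k).
\]
For the outer levels, \eqref{masses} and the Cauchy--Schwarz inequality give
\[
 \max_k|g_k''|+\sum_k|g_k''|^2\preceq\kappa\lambda_J^{1/2},\qquad
 \sum_k|g_k''|\preceq\lambda_J^{1/2}.
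\]
By \eqref{ag},
$\log\varphi_k=a_k+g_k-\frac12g_k^2+O((t\tau+|g_k|)\psi_k)$. We sum over $k$ and
use the last two displays, \eqref{ttau}, and the identity
$\sum_k(m_k')^2=\sum_{j\text{ inner}}v_j$. The result is
\begin{equation}\label{expansion}
\begin{gathered}
 \sum_k\log\varphi_k=\int(\ee^{\ii tx}-1)\,\nu_1(\dd x)
 +\frac{t^2}2\sum_{j\text{ inner}}v_j+R,\\
 |R|\preceq\eta\vartheta\sum_k\psi_k+\kappa\lambda_J^{1/2}\,\mathbf 1\{J\ge1\}.
\end{gathered}
\end{equation}
On an inner level $|tb_j|\le1$, so $\theta_j=tb_j$ and
$\alpha_j\theta_j^2=t^2v_j/2$. Compare \eqref{cj} with \eqref{expansion}, and use
$|\ee^z-\ee^{z'}|\le|z-z'|\max(|\ee^z|,|\ee^{z'}|)$. This gives
\begin{equation}\label{difference}
 |\widehat P_2-\widehat P_3|\lesssim
 \Big(|R|+\sum_jd_j+\sum_{j\text{ outer}}|\alpha_j|\theta_j^2\Big)\ee^{-c\Psi}.
\end{equation}

Consider low frequencies. The measure $\beta_j$ is carried by
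$[-2|b_j|,2|b_j|]$ and has the same moments as $I_{b_j}$ up to order four. Hence
$|\widehat\beta_j(t)-\ee^{\ii tb_j}|\lesssim\ell^C|tb_j|^5$. Also
$\lambda_jb_j^2\le\lambda_js_{j-2}^2\lesssim\sigma^2$. With \eqref{vj} we obtain
\[
\begin{split}
 \sum_jd_j&\lesssim\sum_j\big((tb_j)^4+\ell^C|tb_j|^5+\ell^C|v_j|t^4b_j^2\big)\\
 &\lesssim\eta(t\sigma)^4+\ell^C\eta^{5/4}(t\sigma)^5+\ell^C\kappa(t\sigma)^4 .
\end{split}
\]
The first term carries no logarithm, because $\sum_j\lambda_j^{-2}\lesssim\eta$.
For large $L$, the bounds \eqref{low}, \eqref{expansion} and \eqref{difference}
now give
\[
 |\widehat P_2(t)-\widehat P_3(t)|\lesssim\eta\,(t\sigma)^2\ee^{-ct^2\sigma^2}.
\]
The integral of this bound against $\dd t/t$ is $O(\eta)$.

Consider high frequencies. The mean of $|\ee^{\ii tx}-1|$ under
$n_j^{-1}\nu|_{\Omega_j}$ is at most $(2\Psi(t)/n_j)^{1/2}$, and
$\eta^5\lesssim n_j^{-2}$. So Lemma~\ref{synthesis} gives
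\[
 |\theta_j|\preceq n_j^{-1/2},\qquad
 |\widehat\beta_j(t)-\ee^{\ii tb_j}|\preceq n_j^{-2}.
\]
By \eqref{alpha}, $d_j\preceq\eta$ on every level, and
$|\alpha_j|\theta_j^2\preceq\kappa\lambda_J^{1/2}$ on outer levels. Thus
\[
 |\widehat P_2(t)-\widehat P_3(t)|\lesssim
 \ell^C\big(\eta+\kappa\Lambda(1/t)^{1/2}\big)\ee^{-c\Psi(t)}.
\]
For $t\le u\le2t$ we have $\Lambda(1/u)\le4\Lambda(1/t)$. By \eqref{high}, each
integral over $[t,2t]$ in Lemma~\ref{smoothing} is therefore
$O(\ell^C(\eta^{5/4}+\kappa))$. Using \eqref{params} and taking $L$ large, we
conclude that $\|(P_2-P_3)*K_h\|\lesssim\eta$.

Steps 4 and 5 give $\|(P_0-P_3)*K_h\|\lesssim\eta$. Let $D$ be $P_3*W$ translated
by the constant $\sum_k(Y_k^0-Z_k)$. Then $\|(\cL(S)-D)*K_h\|\lesssim\eta$ by
\eqref{step1}. If $h=0$, this is \eqref{refined}. If $h>0$, then \eqref{refined}
follows from Lemma~\ref{known}(d), because $Q(\cL(S),h)\le2\eta$.
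\end{proof}

\begin{Ex}
Let $Y_1,\dots,Y_n$ be independent real variables with
$\|\cL(Y_k)-\cL(Y_{k-1})\|\le1/n$ for $2\le k\le n$. Then
$|q_k(s)-q_{k-1}(s)|\le4/n$, so $\Lambda(s)\gtrsim nq_k(s)^2$. By
\eqref{fourfifths}, the sum is within $Cn^{-2/5}$ of an infinitely divisible
distribution. This order is exact: take $\delta=1/n$ and $\varrho_k=1$ in
Theorem~\ref{lower}, and place zero summands in front. Hence the exponent $2/3$ in
Kolmogorov's first uniform limit theorem becomes $2/5$ when the distribution of
the summands moves along a Lipschitz curve.
\end{Ex}

\begin{Ex}
The last term of \eqref{refined} cannot be replaced by $o(\kappa)$. Let
$S=4B_1+\dots+4B_n+B_{n+1}$, where the $B_k$ are independent Bernoulli variables
with mean $1/2$. Then $\kappa\asymp n^{-1/2}$ and $p(y)\le y/n$, so
$p(y)+y^{-2}\lesssim n^{-2/3}$ for $y=n^{1/3}$. Suppose that
$\|\cL(S)-D_n\|=o(n^{-1/2})$ along a subsequence, with $D_n$ infinitely divisible.
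Up to an arbitrarily small probability, $S$ takes $O(\sqrt n)$ values, so the total
variation distance tends to $0$. Then $|\widehat D_n(\pi/2)|\to2^{-1/2}$ and
$\widehat D_n(\pi)\to0$. This contradicts
$|\widehat D_n(2t)|\ge|\widehat D_n(t)|^4$.
\end{Ex}

\noindent
\textbf{Open Problem.} Can the distribution $D$ in Theorem~\ref{upper} always be
chosen to be carried by $\ZZ$?

\section{Appendix}

\begin{Lem}[known results]\label{known}
Let $Y_1,\dots,Y_n$ be independent real variables with sum $S$.
\begin{enumerate}
\item[\textup{(a)}] For $s>0$ we have $Q(\cL(S),s)\lesssim\Lambda(s)^{-1/2}$.
Moreover, for every finite measure $\nu$,
\[
 s\int_0^{1/s}\exp\Big(-\int(1-\cos tx)\,\nu(\dd x)\Big)\dd t
 \lesssim\Big(\int\min(1,x^2/s^2)\,\nu(\dd x)\Big)^{-1/2}.
\]
\item[\textup{(b)}]
$\big\|\cL(S)-\CP\big(\sum_k\cL(Y_k)\big)\big\|\lesssim\max_k\PP(Y_k\ne0)$.
\item[\textup{(c)}] Let $h\ge0$ and $\gamma:=Q(\cL(S),h)>0$. There are a positive
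integer $r\lesssim1+|\log\gamma|$ and real numbers $u_1,\dots,u_r,x_1,\dots,x_n$
such that, with the notation \eqref{Gamma},
\[
 \sum_k\PP(Y_k-x_k\notin\Gamma(1))\lesssim(1+|\log\gamma|)^3.
\]
\item[\textup{(d)}] For distributions $F,G$ and $h>0$ we have
$\|F-G\|\lesssim\|(F-G)*K_h\|+Q(F,h)$.
\end{enumerate}
\end{Lem}

Part (a) consists of Esseen's concentration inequalities \cite{E}; see also
\cite[Chapter III]{P}. Part (b) is due to Zaitsev \cite{Z1}; see
\cite[Theorem 1]{GZ}. Part (c) is Arak's theorem
\cite[Chapter II, Theorem 3.1]{AZ}; see \cite[Theorem 9]{GEZ}. Part (d) is the
usual smoothing argument. Choose $a$ with $K_1([-a,a])\ge3/4$, and a point $x$
where $|F(x)-G(x)|$ is nearly maximal. As $G$ is monotone, the signed discrepancy
loses at most $Q(F,2ah)$ on one of $[x-2ah,x]$ and $[x,x+2ah]$. Then evaluate the
convolution at the midpoint of that interval.

In the remaining lemmas $\eta$ is small, $\ell=\log(1/\eta)$, $h\ge0$, and
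$\Gamma$ is given by \eqref{Gamma} with $r\lesssim\ell$.

\begin{Lem}\label{shells}
For every $x\in\RR$, the set
$\{|y-x|:y\in\Gamma(\eta^{-5})\}\cap(\eta^4h,\infty)$ meets $O(\ell^3)$ of the
intervals $(2^j,2^{j+1}]$, $j\in\ZZ$.
\end{Lem}

\begin{proof}
Put $M:=\eta^{-5}$. Distances up to $4Mh$ account for $O(\ell)$ intervals. A larger
distance changes by a factor of at most $2$ when the term $z$ in \eqref{Gamma} is
dropped. So it suffices to consider points $\sum c_iu_i$ with $|c_i|\le M$.

Suppose that such points $y_0,\dots,y_{r+1}$ satisfy
$0<|y_{i+1}-x|\le|y_i-x|/T$ with $T\ge2$. For $0\le i\le r$, the modulus of
$z_i:=y_i-y_{r+1}$ lies between $\frac12|y_i-x|$ and $\frac32|y_i-x|$. These $r+1$
numbers have coefficient vectors in $\ZZ^r$ with entries bounded by $2M$. By
Cramer's rule there is a non-trivial integer relation $\sum l_iz_i=0$ with
$|l_i|\le r!(2M)^r$. Its first non-zero term shows that
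$T\le3r\cdot r!(2M)^r\le\ee^{C\ell^2}$. For a larger $T$ no such sequence exists,
and a greedy choice of points bounds the number of intervals by $Cr\ell^2$.
\end{proof}

Smoothing inequalities for measures concentrated near sets such as $\Gamma$ were
introduced by Arak \cite{A,AZ}. We need the following version.

\begin{Lem}\label{smoothing}
Let $\mu$ be a difference of two distributions, each giving mass $1-O(\eta)$ to
$\Gamma(\eta^{-5})$. Assume that $\widehat\mu(t)=0$ whenever $|t|h>1$. Then, for
every $t_0>0$,
\[
 \|\mu\|\lesssim\eta+\int_0^{t_0}|\widehat\mu(u)|\frac{\dd u}u
 +\ell^4\sup_{t>t_0}\int_t^{2t}|\widehat\mu(u)|\frac{\dd u}u .
\]
\end{Lem}

\begin{proof}
Fix a smooth non-increasing function $\omega$ equal to $1$ on $[0,1]$ and to $0$ on
$[2,\infty)$. Put $t_j:=2^jt_0$, $\omega_0(u):=\omega(u/t_0)$,
$\omega_j(u):=\omega(u/t_j)-\omega(u/t_{j-1})$ for $j\ge1$, and
\[
 f_j(y):=\frac2\pi\int_0^\infty\sin(uy)\,\omega_j(u)\frac{\dd u}u .
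\]
Then $f_0$ is bounded, $|f_j(y)|\lesssim\min(t_j|y|,(t_j|y|)^{-1})$ for $j\ge1$,
and $\sum_jf_j(y)=\operatorname{sgn}y$. If $x$ is not an atom of $\mu$, it follows
that
\[
 2\mu((-\infty,x])=\sum_{j\ge0}\int f_j(x-y)\,\mu(\dd y).
\]
The $j$th term is at most $\int|\widehat\mu(u)|\omega_j(u)\,\dd u/u$ in modulus.
For $j\ge1$ it vanishes if $t_{j-1}h>1$.

Among the other indices $j\ge1$, call $j$ active if
$\eta\le t_j|x-y|\le1/\eta$ for some $y\in\Gamma(\eta^{-5})$. Such a $y$ satisfies
$|x-y|>\eta^4h$, so there are $O(\ell^4)$ active indices by Lemma~\ref{shells}. For
these and for $j=0$ we use the bound by $\widehat\mu$. The sum of $|f_j(x-y)|$ over
the inactive indices is $O(\eta)$ for $y\in\Gamma(\eta^{-5})$, and $O(1)$ for all
$y$. Hence the inactive terms contribute $O(\eta)$.
\end{proof}

The last lemma imitates a point mass by a signed measure with a moderate density.
Its proof uses dissociated sets, a standard device of additive combinatorics
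\cite{TV}.

\begin{Lem}\label{synthesis}
Let $B$ be a distribution carried by a Borel set $\Omega\subset\Gamma(8)$, and put
$\gamma(t):=\int|\ee^{\ii tx}-1|\,B(\dd x)$. There are $b\in\Omega$ and a real
signed measure $\beta$ with $|\beta|\lesssim\ell^CB$ such that
$\int x^l\,\beta(\dd x)=b^l$ for $l=0,\dots,4$, and, whenever $|t|h\le1$,
\[
 |\ee^{\ii tb}-1|\lesssim\ell^C\gamma(t)+\eta^5,\qquad
 |\widehat\beta(t)-\ee^{\ii tb}|\lesssim\ell^C\big(\gamma(t)^4+\eta^5\big).
\]
\end{Lem}

\begin{proof}
Say that $x$ is \emph{spanned} by a list of points if it is within $\eta^5h$ of a
combination of them with coefficients $0,\pm1$. Call a list \emph{dissociated} if
every non-trivial such combination has modulus greater than $\eta^5h$. A maximal
dissociated list taken from a set spans every point of that set. The subset sums of
a dissociated list of $m$ points of $\Gamma(8)$ lie in $\Gamma(8m)$ and are more
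than $\eta^5h$ apart. Hence $2^m\le(16m+1)^{r+1}\eta^{-5}$, and
$m\le m_0:=\lceil C\ell^2\rceil$.

Take $4m_0$ independent points $x_i$ with distribution $B$. At least $3m_0$ of them
are spanned by the others, so $x_1$ is spanned by the others with probability at
least $3/4$. Let $\Omega'$ be the set of $x\in\Omega$ that are spanned by
$x_2,\dots,x_{4m_0}$ with probability at least $1/2$. Then $B(\Omega')\ge1/2$. If
$x$ is spanned and $|t|h\le1$, then
$|\ee^{\ii tx}-1|\le\eta^5+\sum_{i\ge2}|\ee^{\ii tx_i}-1|$. Taking the conditional
expectation on this event, we get
\begin{equation}\label{good}
 |\ee^{\ii tx}-1|\le\eta^5+8m_0\gamma(t),\qquad x\in\Omega' .
\end{equation}

Choose a maximal dissociated list $y_1,\dots,y_m$ in $\Omega'$, and Borel functions
$c_i:\Omega'\to\{0,\pm1\}$ with $|x-\sum_ic_i(x)y_i|\le\eta^5h$. Let
$\Phi(x)\in\RR^d$, $d\lesssim\ell^8$, be the vector of all monomials of degree at
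most $4$ in $c_1(x),\dots,c_m(x),x$. Among any $d+1$ vectors in $\RR^d$, one is a
combination of the others with coefficients in $[-1,1]$. Apply this to the images
of $d+1$ independent points with distribution $B(\,\cdot\mid\Omega')$. By symmetry
and Fubini's theorem there is $b\in\Omega'$ such that, for $d$ such points
$z_1,\dots,z_d$, the event
\[
 \mathcal A:=\Big\{\Phi(b)=\sum_{i=1}^da_i\Phi(z_i)\ \text{ for some }
 a\in[-1,1]^d\Big\}
\]
has probability at least $1/(d+1)$. On $\mathcal A$ take the solution $a$ of least
Euclidean norm, and put $\beta:=\EE(\sum_ia_iI_{z_i}\mid\mathcal A)$. Then $\beta$
is carried by $\Omega'$, $|\beta|\le2d(d+1)B$, and $\int\Phi\,\dd\beta=\Phi(b)$.
This includes the moment identities.

Let $\theta_i\in(-\pi,\pi]$ be congruent to $ty_i$ modulo $2\pi$. On $\Omega'$ the
function $\ee^{\ii tx}$ differs by at most $\eta^5$ from
$\exp(\ii\sum_ic_i(x)\theta_i)$. The latter is a cubic polynomial in the $c_i(x)$,
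up to an error $O((\sum_i|\theta_i|)^4)$. The polynomial has the same integral
under $\beta$ and $I_b$. Both required estimates now follow from \eqref{good}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{A} T. V. Arak, On the convergence rate in Kolmogorov's uniform limit
theorem. I, II, \emph{Theory Probab. Appl.} \textbf{26} (1981).

\bibitem{AZ} T. V. Arak and A. Yu. Zaitsev, \emph{Uniform Limit Theorems for Sums
of Independent Random Variables}, Proc. Steklov Inst. Math. \textbf{174} (1988).

\bibitem{CN} V. \v{C}ekanavi\v{c}ius and S. Y. Novak, Compound Poisson
approximation, \emph{Probab. Surv.} \textbf{19} (2022), 271--350.

\bibitem{E} C.-G. Esseen, On the concentration function of a sum of independent
random variables, \emph{Z. Wahrsch. Verw. Gebiete} \textbf{9} (1968), 290--308.

\bibitem{GEZ} F. G\"otze, Yu. S. Eliseeva and A. Yu. Zaitsev, Arak inequalities
for concentration functions and the Littlewood--Offord problem, arXiv:1506.09034.

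\bibitem{GZ} F. G\"otze and A. Yu. Zaitsev, Rare events and Poisson point
processes, arXiv:1802.06638.

\bibitem{GIKP} L. Gy\"orfi, M. Isp\'any, P. Kevei and G. Pap, Asymptotic behavior
of a multi-type nearly critical Galton--Watson processes with immigration,
arXiv:1307.7917.

\bibitem{GIPV} L. Gy\"orfi, M. Isp\'any, G. Pap and K. Varga, Poisson limit of an
inhomogeneous nearly critical INAR(1) model, \emph{Acta Sci. Math. (Szeged)}
\textbf{73} (2007); arXiv:math/0703754.

\bibitem{K} P. Kevei, Asymptotics of nearly critical Galton--Watson processes with
immigration, arXiv:1107.2440.

\bibitem{KK1} P. Kevei and K. Kubatovics, Nearly critical Galton--Watson
processes, arXiv:2210.14694.

\bibitem{KK2} P. Kevei and K. Kubatovics, Functional limit theorem for branching
processes in nearly degenerate varying environment, arXiv:2412.03325.

\bibitem{Kol} A. N. Kolmogorov, Two uniform limit theorems for sums of independent
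random variables, \emph{Theory Probab. Appl.} \textbf{1} (1956).

\bibitem{LC} L. Le Cam, On the distribution of sums of independent random
variables, in: \emph{Bernoulli, Bayes, Laplace}, Springer, 1965, 179--202.

\bibitem{M} L. D. Meshalkin, On the approximation of distributions of sums by
infinitely divisible laws, \emph{Theory Probab. Appl.} \textbf{6} (1961).

\bibitem{P} V. V. Petrov, \emph{Sums of Independent Random Variables}, Springer,
1975.

\bibitem{Pr} \`E. L. Presman, Approximation of binomial distributions by
infinitely divisible ones, \emph{Theory Probab. Appl.} \textbf{28} (1983).

\bibitem{S} K. Sato, \emph{L\'evy Processes and Infinitely Divisible
Distributions}, Cambridge University Press, 1999.

\bibitem{TV} T. Tao and V. Vu, \emph{Additive Combinatorics}, Cambridge University
Press, 2006.

\bibitem{Z1} A. Yu. Zaitsev, On the accuracy of approximation of distributions of
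sums of independent random variables, which are nonzero with a small probability,
by means of accompanying laws, \emph{Theory Probab. Appl.} \textbf{28} (1983).

\bibitem{Z2} A. Yu. Zaitsev, On the uniform approximation of distributions of sums
of independent random variables, \emph{Theory Probab. Appl.} \textbf{32} (1987).

\end{thebibliography}

\end{document}
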